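# The uniform distribution is complete also for testing equality to an unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich (2016) reduced testing equality to a known distribution over $[n]$ to testing uniformity. We show that the reduction does not need to know the distribution. Using $O(t+n\log n)$ samples from two unknown distributions over $[n]$, in expectation, one can generate $t$ independent samples from a distribution over $[6n]$ that is exactly uniform if the two are equal. In general, its distance from uniform is, with high probability, within a constant factor of the distance between them. Testing independence reduces to testing uniformity in the same sense.

We also prove that the additive term $n\log n$ is optimal, whatever the size of the target domain. As an application, we determine the sample complexity of tolerant independence testing up to logarithmic factors.

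**Contents:** 1 Introduction. 2 Preliminaries. 3 The reductions. 4 On the necessity of the additive term. Appendix.

## 1 Introduction

For every distribution $q$ over $[n]$, Goldreich [12] constructed a randomized map, called a filter, that takes $q$ to the uniform distribution $U_{6n}$ and preserves distances from $q$ up to a constant factor. This filter is built from a full description of $q$. We ask whether samples of $q$ can replace the description, and how many are needed.

A positive answer makes uniformity complete for testing the equality of two unknown distributions (also called closeness testing). There are reasons to doubt it. At constant distance, the latter problem requires $\Omega(n^{2/3})$ samples [8], whereas uniformity requires only $O(\sqrt n)$. Plugging an estimate of $q$ into the filter does not help either, since an $\epsilon$-accurate estimate costs $\Theta(n/\epsilon^2)$ samples. Indeed, Diakonikolas and Kane [10, Remark 2.9] commented that the reduction does not seem to generalize to the other problems that they study, which include equality and independence.

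We show that it generalizes to both, and that the price of not knowing $q$ is an *additive* $\Theta(n\log n)$ samples.

**The model at a glance.** A *$t$-emulator* starts with a set-up phase, in which it inspects some samples. It then uses fresh samples to output $t$ elements. Conditioned on the record $\sigma$ of the set-up, these elements must be exactly independent and identically distributed, and we denote their distribution by $R_\sigma$. Hence, they can be handed to an arbitrary uniformity tester. Like the filter of [12], an emulator is given no proximity parameter. Its guarantee refers to all distances, including those that are much too small to be detected from its samples. We write $\Delta$ for the total variation distance.

**Theorem 1** (equality reduces to uniformity): *For every $n\ge2$ and $t\ge1$, there is a $t$-emulator with range $[6n]$ that, for any distributions $p,q$ over $[n]$, uses at most $2t$ samples of $p$ and an expected number of $O(t+n\log n)$ samples of $q$, and satisfies*
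$$\Delta(p,q)/14\;\le\;\Delta(R_\sigma,U_{6n})\;\le\;\Delta(p,q).$$
*The upper bound holds for every $\sigma$, and the lower bound holds with probability at least $0.9$.*

For a distribution $P$ of pairs, with marginals $P_1$ and $P_2$, let $\mathrm{dep}(P)=\Delta(P,P_1\otimes P_2)$. By the triangle inequality, the distance of $P$ from the set of product distributions lies between $\mathrm{dep}(P)/3$ and $\mathrm{dep}(P)$ (cf. [5]).

**Theorem 2** (independence reduces to uniformity): *For every $n_1,n_2\ge2$ and $t\ge1$, there is a $t$-emulator with range $[4n_1n_2]$ that, for any distribution $P$ over $[n_1]\times[n_2]$, uses an expected number of $O(t+n_1\log n_1+n_2\log n_2)$ samples, and satisfies*
$$\mathrm{dep}(P)/50\;\le\;\Delta(R_\sigma,U_{4n_1n_2})\;\le\;2\,\mathrm{dep}(P).$$
*The upper bound holds for every $\sigma$, and the lower bound holds with probability at least $0.9$.*

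Since $q$ has only $n-1$ parameters, one may suspect that the logarithm is an artifact. It is not.

**Theorem 3** (the additive term is optimal): *For all constants $c>0$ and $C\ge1$ there is $\kappa>0$ such that the following holds for all sufficiently large $n$, all $m$, and all $1\le t\le\kappa n\ln n$. Suppose that a $t$-emulator with range $[m]$ satisfies, for all $p,q$ over $[n]$:*

1. *if $p=q$, then $R_\sigma=U_m$ for every $\sigma$;*
2. *with probability at least $2/3$, it holds that $\Delta(R_\sigma,U_m)\ge c\cdot\Delta(p,q)$.*

*Then, on input $p=q=U_n$, it draws more than $Ct$ samples in expectation.*

In particular, if such emulators use $O(t)+r(n)$ samples for every $t$, then $r(n)=\Omega(n\log n)$. The same follows for independence over $[n]\times[2]$, because the distribution $P$ with columns $p/2$ and $q/2$ has $\mathrm{dep}(P)=\Delta(p,q)/2$.

**Consequences for testing.** The additive term can be traded against the distance by first hashing $[n]$ to $O(k)$ elements. Any optimal uniformity tester, used as a black box, then yields an equality tester with $O(k\log 2k+n/(\epsilon^2\sqrt k))$ samples. Balancing the two terms gives the exponent $2/3$, and matches the optimal bound of [8] up to a factor of $\log^{1/3}n$.

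Since our reductions bound the distance from both sides, they also apply to tolerant testers. We deduce that distinguishing distributions that are $\epsilon_1$-close to a product from those that are $\epsilon_2$-far from every product takes, for $n_1\ge n_2$ and up to logarithmic factors,
$$\frac{n_1^{2/3}n_2^{1/3}}{\epsilon_2^{4/3}}+\frac{\sqrt{n_1n_2}}{\epsilon_2^2}+n_1n_2\,(\rho+\rho^2)\qquad\text{samples, where }\rho=\epsilon_1/\epsilon_2^2\tag{1}$$
(see Corollary 13 for the range of parameters). As far as we know, this bound is new. Running the tolerant equality tester of [6] on $P$ and $P_1\otimes P_2$ gives $(n_1n_2)^{2/3}$ in the first numerator instead. For $n_1=n_2=n$, constant $\epsilon_2$ and $\epsilon_1=n^{-5/6}$, that route uses $O(n^{4/3})$ samples, whereas ours uses $O(n^{7/6})$.

**The construction at a glance.** Mix the samples of $q$ with an equal rate of artificial samples that are uniform over $[n]$. Then the next occurrence of $i$ in this stream is artificial with probability exactly $1/(1+nq(i))$. Thus, we can toss a coin with this bias without knowing $q(i)$. If we draw $i$ from $(p+U_n)/2$ and keep it according to this coin, then we obtain $i$ with probability
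$$\frac1{2n}\cdot\frac{1+np(i)}{1+nq(i)},$$
which does not depend on $i$ when $p=q$. One toss may cost about $n$ samples, but the skipped samples can be stored for later tosses. The set-up splits the heavy elements, so that the denominators are bounded and no coin is needed too often.

**The lower bound at a glance.** When $p=q$, the output must carry no information about $q$. We show that this forces all $n$ elements to have the same expected number of occurrences in the input, even when conditioned on the entire output. On the other hand, the output must respond to $p-q$. When $t\ll n\log n$, a typical output responds unusually strongly to some element, which is possible only if that element was sampled many times. Hence, all elements were sampled many times.

**Earlier work and credits.** The closest works are [12] and [10]. From [12] we take the mixing with the uniform distribution, followed by keeping a sample with a probability that depends on $q$. From [10] we take the splitting of heavy elements according to samples. The reductions of [10] end at an $\ell_2$-tester for *two* unknown distributions, and the learn-then-test approach of [3] requires a tester that is tolerant in $\chi^2$-distance. Neither works with an arbitrary uniformity tester. Later uses of Goldreich's filter, for example in private testing [4] and in quantum testing [7], retain a known $q$.

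The exact simulation of coins from unknown sources is the subject of Bernoulli factories [13], and our coin is a simple race of the kind used in [11]. Theorem 2 implements two steps of iterative proportional fitting [9] on samples. The hashing step is the domain compression of [1, 2]. The proof of Theorem 3 uses the score identities behind the sequential Cramér–Rao bound [15], as well as the second-moment method for mixtures (as in [14]).

## 2 Preliminaries

We identify a distribution with its probability function, so $\Delta(p,q)=\|p-q\|_1/2$. Distributions are *$\epsilon$-close* if their distance is at most $\epsilon$, and are *$\epsilon$-far* otherwise. We use the Chernoff bound in the following form: a binomial variable with mean $\nu$ is smaller than $\nu/2$ with probability at most $e^{-\nu/8}$.

**Definition 4** (emulators): *A $t$-emulator with range $[m]$ is a randomized procedure that has sampling access to its input, which is a distribution or a pair of distributions. Each of its random choices is made from a finite set. It has two phases, each of which halts with probability $1$ on every input.*

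1. *The* set-up phase *draws samples and makes random choices. The finite list of their outcomes is the* record $\sigma$.
2. *The* production phase *gets $\sigma$, adaptively draws fresh samples, and outputs $Y_1,\dots,Y_t\in[m]$.*

*For every input, and every record $\sigma$ that has positive probability under this input, $Y_1,\dots,Y_t$ must be independent and identically distributed conditioned on $\sigma$. Their distribution, which depends on the input, is denoted $R_\sigma$.*

Given positive integers $a_1,\dots,a_n$ with sum $m$, partition $[m]$ into sets of these sizes. The corresponding *splitting filter* maps $i$ to a uniformly chosen element of the $i$-th set. Since the sets are disjoint, this filter preserves the distance between any two distributions.

**Lemma 5** (splitting according to samples, cf. [10]): *Let $\hat\mu$ be the empirical distribution of $s$ samples from a distribution $\mu$ over $[n]$. Then, with probability at least $1-1/(8n^2)$, every $i$ satisfies*
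$$\frac{\mu(i)}{1+\lfloor n\hat\mu(i)\rfloor}\le\max\left(\frac2n,\frac{24\ln 2n}{s}\right).$$
*For $s=\lceil12n\ln2n\rceil$, the right-hand side equals $2/n$.*

**Proof:** It suffices to consider $i$ such that $\mu(i)>24\ln(2n)/s$. For each such $i$, we have $\hat\mu(i)\ge\mu(i)/2$ except with probability $(2n)^{-3}$, and then the denominator exceeds $n\mu(i)/2$. Take a union bound. ■

## 3 The reductions

Both reductions rely on the fact that conditional samples are cheap when many of them are requested.

### 3.1 Conditional samples in bulk

Let $Q$ be a distribution of pairs, each consisting of a *key* in $[m]$ and a *value*. The *server for $Q$* maintains one queue per key, initially empty. Upon a request $j\in[m]$, it draws samples from $Q$, appending each value to the queue of its key, until queue $j$ is non-empty. It then removes the first value in that queue and returns it.

**Lemma 6** (the server): *Suppose that each key has probability at least $1/2m$ under $Q$. Let the requests $j_1,j_2,\dots$ be drawn independently of each other and of the samples of $Q$, from a distribution whose probabilities are at most $\beta$.*

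1. *Conditioned on the requests, the answers are independent, and the $\ell$-th answer has distribution $Q(\cdot\mid j_\ell)$.*
2. *For every $x\ge0$, with probability at least $1-2e^{-x}$, the first $t$ requests are served using at most $\lceil16m(2t\beta+\ln m+x)\rceil$ samples of $Q$.*

**Proof:** Think of an infinite sequence of samples of $Q$ as drawn in advance. The $d$-th request for $j$ is answered by the value at the $d$-th occurrence of key $j$. Conditioned on all keys and all requests, these are distinct and fixed positions in the sequence. Item 1 follows.

Let $D=2t\beta+\ln m+x$. The number $D_j$ of requests for $j$ among the first $t$ satisfies $\mathbb E[e^{D_j}]\le e^{(e-1)t\beta}$, so $\Pr[D_j>D]\le e^{-x}/m$. Among the first $\lceil16mD\rceil$ samples, the expected number of occurrences of key $j$ is at least $8D$. Hence, it occurs fewer than $D$ times with probability at most $e^{-D}\le e^{-x}/m$. Item 2 follows by a union bound over $j$. ■

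Integrating over $x$, the expected cost of $t$ requests is $O(m(t\beta+\log m))$, for $m\ge2$.

### 3.2 From two unknown distributions to the uniform one

**Algorithm 7** (the emulator for equality): *Let $m=3n$.*

Set-up. *Form empirical distributions $\hat p$ and $\hat q$ from $t$ samples of $p$ and $\lceil12n\ln2n\rceil$ samples of $q$. Choose integers $a_i\ge1+\lfloor n\hat p(i)\rfloor+\lfloor n\hat q(i)\rfloor$ with sum $m$. Let $p'$ and $q'$ denote the images of $p$ and $q$ under the corresponding splitting filter.*

Production. *Start a server for the following distribution $Q$. With probability $1/2$, the key is uniform in $[m]$ and the value is $1$. Otherwise, the key is drawn from $q'$ and the value is $0$. Repeat the following $t$ times.*

1. *Draw $j$ from $(p'+U_m)/2$, and send the request $j$ to the server.*
2. *If the answer is $1$, output $j$. Otherwise, output a uniformly chosen element of $\{m+1,\dots,2m\}$.*

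**Proof of Theorem 1:** Fix the record $\sigma$. Each key has probability at least $1/2m$ under $Q$, and $Q(1\mid j)=1/(1+mq'(j))$. By Item 1 of Lemma 6, the outputs are independent and identically distributed, and for every $j\in[m]$,
$$R_\sigma(j)-\frac1{2m}=\frac{p'(j)+1/m}{2(1+mq'(j))}-\frac1{2m}=\frac{p'(j)-q'(j)}{2(1+mq'(j))}.\tag{2}$$
Let $\delta$ be the sum of the absolute values of (2) over $j\in[m]$. Since $R_\sigma$ is constant on the other $m$ elements, their contribution to $\|R_\sigma-U_{2m}\|_1$ is $|R_\sigma([m])-1/2|\le\delta$. Hence,
$$\delta/2\le\Delta(R_\sigma,U_{2m})\le\delta.$$
We always have $\delta\le\Delta(p',q')=\Delta(p,q)$. By Lemma 5, with probability at least $31/32$ we have $mq'(j)\le6$ for all $j$, and then $\delta\ge\Delta(p,q)/7$.

Each phase uses at most $t$ samples of $p$. To count the samples of $q$, let $\beta$ be the largest probability in $(p'+U_m)/2$. Applying Lemma 5 to $p$, with $s=t$, gives
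$$\mathbb E_\sigma[\beta]\le\frac2n+\frac{24\ln2n}{t}+\frac1{8n^2}.$$
So the server draws $O(m(t\,\mathbb E_\sigma[\beta]+\log m))=O(t+n\log n)$ samples in expectation. ■

**Digest.** The filter of [12] rounds the probabilities of $q$, which requires knowing them. Algorithm 7 divides by them, which requires only samples. The estimates made in the set-up affect the cost and the loss in distance, but the output is perfectly uniform for $p=q$ even when these estimates are wrong.

### 3.3 From independence to uniformity

We make the two marginals uniform, one after the other.

**Algorithm 8** (making the first marginal uniform): *The input is a distribution $P$ of pairs whose first coordinate is in $[n]$. Let $m=2n$.*

Set-up. *Form the empirical marginal $\hat P_1$ from $\lceil12n\ln2n\rceil$ samples, and choose integers $a_i\ge1+\lfloor n\hat P_1(i)\rfloor$ with sum $m$. Let $P'$ be obtained from $P$ by applying the corresponding splitting filter to the first coordinate.*

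Production. *Start a server for $Q=(P'+U_m\otimes P_2)/2$, with the first coordinate as the key. (To sample $Q$, take a sample of $P'$ and, with probability $1/2$, replace its key by a uniform one.) To generate an output, send a uniformly chosen request $j\in[m]$, and output $j$ along with the answer.*

Call the set-up *good* if $mP'_1(j)\le4$ for all $j$. By Lemma 5, this happens with probability at least $31/32$ when $n\ge2$.

**Proposition 9** (analysis of Algorithm 8): *Conditioned on the set-up, the outputs are independent samples of a distribution $R$ such that*
$$R_1=U_m,\qquad\Delta(R,U_m\otimes P_2)\le\mathrm{dep}(P),\qquad\mathrm{dep}(R)\le2\,\mathrm{dep}(P).$$
*If the set-up is good, then also $\Delta(R,U_m\otimes P_2)\ge\mathrm{dep}(P)/5$ and $\mathrm{dep}(R)\ge\mathrm{dep}(P)/10$.*

**Proof:** Splitting preserves both $P_2$ and $\mathrm{dep}(P)$. By Lemma 6, the outputs are independent samples of $R(j,y)=Q(y\mid j)/m$. Therefore,
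$$R(j,y)-\frac{P_2(y)}m=\frac{P'(j,y)+P_2(y)/m}{1+mP'_1(j)}-\frac{P_2(y)}m=\frac{P'(j,y)-P'_1(j)P_2(y)}{1+mP'_1(j)},$$
which gives both bounds on $\Delta(R,U_m\otimes P_2)$.

For any distribution $S$ of pairs and any distribution $\nu$, we have $\Delta(S_2,\nu)\le\Delta(S,S_1\otimes\nu)$, and so
$$\mathrm{dep}(S)\le2\Delta(S,S_1\otimes\nu).\tag{3}$$
Taking $S=R$ and $\nu=P_2$ gives the upper bound on $\mathrm{dep}(R)$. If the set-up is good, then $Q_1(j)\le5/(2m)$ for all $j$. Taking $S=Q$ and $\nu=R_2$, and using $Q(\cdot\mid j)=R(\cdot\mid j)$, we get
$$\frac{\mathrm{dep}(P)}2=\mathrm{dep}(Q)\le2\sum_jQ_1(j)\,\Delta(R(\cdot\mid j),R_2)\le5\,\mathrm{dep}(R).\qquad■$$

**Proof of Theorem 2:** Apply Algorithm 8 to $P$, obtaining sampling access to a distribution $R$ with $R_1=U_{2n_1}$. Apply it again to $R$, with the roles of the coordinates exchanged, obtaining a distribution $R^*$ over $[2n_1]\times[2n_2]$. The set-up of the emulator consists of the two set-ups. The queues are emptied when it ends, so the production phase uses only fresh samples.

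Since $R_1\otimes U_{2n_2}$ is uniform, Proposition 9 shows that the distance of $R^*$ from uniform is at most $\mathrm{dep}(R)\le2\,\mathrm{dep}(P)$. With probability at least $15/16$, both set-ups are good, and then this distance is at least $\mathrm{dep}(R)/5\ge\mathrm{dep}(P)/50$.

Both servers receive uniformly distributed requests. Fix $x\ge0$. By Lemma 6, except with probability $2e^{-x}$, the second server consumes at most $t_x=O(t+n_2(\log n_2+x))$ samples of $R$. Except with probability $2e^{-x}$, the first server generates its first $t_x$ outputs from $O(t_x+n_1(\log n_1+x))$ samples of $P$. A union bound and integration over $x$ give the claimed expected cost of the production phase. The set-up needs $O(n_1\log n_1)$ samples of $P$ and $O(n_2\log n_2)$ samples of $R$, which is within the same bound. ■

### 3.4 From emulators to testers

We use the following version of domain compression [1, 2]. For $k\in[n]$, partition $[n]$ into $k$ blocks of size at most $2n/k$, and choose independent uniform signs $\xi_1,\dots,\xi_n$. Let $h:[n]\to[2k]$ map $i$ to the pair consisting of its block and $\xi_i$. For a real matrix $A$ with $n$ rows, let $h(A)$ be obtained by adding up rows that have the same image. Below, $\|A\|_1$ is the sum of the absolute values of the entries.

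**Lemma 10** (domain compression): *It always holds that $\|h(A)\|_1\le\|A\|_1$. With probability at least $3/32$, it holds that $\|h(A)\|_1\ge\sqrt{k/n}\cdot\|A\|_1/32$.*

**Proof:** The first claim is the triangle inequality. For the second, fix a block and a column, and let $z$ be the corresponding part of $A$. The two corresponding entries of $h(A)$ contribute at least $|X|$, where $X=\sum_i\xi_iz_i$. Since $\mathbb E[X^4]\le3\,\mathbb E[X^2]^2$, the Paley–Zygmund inequality shows that, with probability at least $3/16$,
$$|X|\ge\|z\|_2/2\ge\sqrt{k/8n}\cdot\|z\|_1.$$
The fraction of $\|A\|_1$ that lies in parts for which this happens is in $[0,1]$ and has mean at least $3/16$. So it is at least $3/32$ with probability at least $3/32$. Finally, $3/\sqrt8>1$. ■

To *$(\epsilon_1,\epsilon_2)$-test* a property is to distinguish, with success probability $2/3$, inputs that are $\epsilon_1$-close to it from inputs that are $\epsilon_2$-far from it. (For equality, the relevant distance is $\Delta(p,q)$.) Let $u(m,\epsilon_1,\epsilon_2)$ be the sample complexity of this task for uniformity over $[m]$, taken to be infinite if $\epsilon_1\ge\epsilon_2$.

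**Corollary 11** (testers from uniformity testers):

1. *For $k\in[n]$, let $u=u(12k,\ \epsilon_1,\ \epsilon_2\sqrt{k/n}/448)$. Then equality over $[n]$ can be $(\epsilon_1,\epsilon_2)$-tested with $O(u)$ samples of $p$ and $O(u+k\log2k)$ samples of $q$.*
2. *For $k\in[n_1]$, let $u=u(8kn_2,\ 6\epsilon_1,\ \epsilon_2\sqrt{k/n_1}/1600)$. Then independence over $[n_1]\times[n_2]$ can be $(\epsilon_1,\epsilon_2)$-tested with $O(u+k\log2k+n_2\log n_2)$ samples.*

**Proof:** In one trial, we choose $h$, apply it to all samples (in Item 2, to their first coordinate), and run the emulator with $t=O(u)$. We feed its output to the uniformity tester, with the error reduced to $1/1000$ by repetition. Apply Lemma 10 to $A=p-q$ or to $A=P-P_1\otimes P_2$. On a close input, the emulated distribution always meets the closeness promise of the tester. On a far input, it meets the farness promise with probability at least $0.9\cdot3/32>1/12$.

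We make 30 trials and reject if any of them rejects. We also stop if the number of samples exceeds ten times the bound on its expectation. The total error is at most $(11/12)^{30}+0.03+0.1<1/3$. ■

Recall that $u(m,0,\epsilon)=O(\sqrt m/\epsilon^2)$ (see [14, 10]). With $k=\min(n,\lceil(n/(\epsilon^2\log n))^{2/3}\rceil)$, Item 1 gives an equality tester with
$$O\!\left(n^{2/3}\log^{1/3}n/\epsilon^{4/3}+\sqrt n/\epsilon^2\right)$$
samples. Larger values of $k$ give the trade-off of [10] for unequal sample sizes, up to a logarithmic factor. For tolerant testing, we use the following result.

**Theorem 12** (tolerant uniformity testing [6, Thms. 1.1 and 2.1, Cor. 3.2]): *There is a constant $c_1>0$ such that, for $m\ge2$, $\epsilon_2\le c_1$, $\epsilon_1\le c_1\epsilon_2$ and $\rho=\epsilon_1/\epsilon_2^2$,*
$$\Omega\!\left(\frac m{\log m}(\rho+\rho^2)\right)\le u(m,\epsilon_1,\epsilon_2)\le O\!\left(\frac{\sqrt m}{\epsilon_2^2}+m(\rho+\rho^2)\right).$$

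**Corollary 13** (tolerant independence testing): *There is a constant $c_0>0$ such that the following holds for $n_1\ge\max(n_2,4)$, $n_2\ge2$, $\epsilon_2\le c_0$ and $\epsilon_1\le c_0\epsilon_2$. Let $\Lambda$ be the expression in* Eq. (1). *Then the sample complexity of $(\epsilon_1,\epsilon_2)$-testing independence over $[n_1]\times[n_2]$ is $O(\Lambda+\min(\Lambda,n_1)\log n_1)$ and $\Omega(\Lambda/\log n_1)$.*

**Proof:** Use Item 2 of Corollary 11 with $k=\min(n_1,\lceil\Lambda\rceil)$. We first check that $\epsilon_1\le c_0\epsilon_2\sqrt{k/n_1}$, so that Theorem 12 applies when $c_0$ is small enough. This is clear if $k=n_1$. Otherwise $k\ge n_1\rho$, and so $\epsilon_2\sqrt{k/n_1}\ge\sqrt{\epsilon_1}\ge\epsilon_1/c_0$. Hence,
$$u=O\!\left(\frac{n_1\sqrt{n_2}}{\epsilon_2^2\sqrt k}+n_1n_2\rho+\frac{n_1^2n_2\rho^2}k\right).$$
If $k=n_1$, this is $O(\Lambda)$. Otherwise $k\ge\Lambda$, and the three terms are at most $\Lambda^{3/2}/\sqrt k$, $\Lambda$ and $\Lambda^2/k$, so again $u=O(\Lambda)$. The upper bound follows, since $n_2\le\min(\Lambda,n_1)$.

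The first two terms of $\Lambda$ are lower bounds even for $\epsilon_1=0$, by [10]. For the last term, let $p$ be a distribution over $[\lfloor n_1/2\rfloor]\times[\lfloor n_2/2\rfloor]$, and let $U$ be uniform over this set. Choose two uniform bits $b,b'$, draw $(i,j)$ from $p$ if $b=b'$ and from $U$ otherwise, and let $P$ be the distribution of $((i,b),(j,b'))$. Then $P$ is at distance $\Delta(p,U)/2$ from a uniform product distribution. Under $P_1\otimes P_2$, the bits are uniform and independent of $(i,j)$, which has some distribution $\pi$. So
$$\mathrm{dep}(P)=\tfrac12\big(\Delta(p,\pi)+\Delta(U,\pi)\big)\ge\Delta(p,U)/2.$$
Thus, $(\epsilon_1,\epsilon_2)$-testing $P$ for independence suffices for $(2\epsilon_1,6\epsilon_2)$-testing $p$ for uniformity, and Theorem 12 applies. ■

## 4 On the necessity of the additive term

We prove Theorem 3 by differentiating the behavior of the emulator at the input $p=q=U_n$. A *direction* is a vector in $[-1,1]^n$ whose entries sum to zero. For directions $b,b'$ and $\eta\in[0,1)$, the *$(b,b')$-perturbation* is the input
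$$p(i)=(1+\eta b_i)/n,\qquad q(i)=(1+\eta b'_i)/n.$$
All these inputs have full support. Hence, they give positive probability to the same countable set of records.

For now, fix one such record $\sigma$, and consider only the production phase. We write $\Pr_\eta$ for probabilities under the perturbation, whereas expectations refer to $\eta=0$. Let $N_i$ and $N'_i$ count the occurrences of $i$ among the samples drawn from $p$ and from $q$, respectively. Let $\tau=\sum_i(N_i+N'_i)$, and assume that $\mathbb E[\tau]<\infty$.

**Lemma 14** (differentiating the output distribution): *Let $S=\langle b,N\rangle+\langle b',N'\rangle$. For every event $\mathcal E$ that is determined by the output, the right derivative of $\Pr_\eta[\mathcal E]$ at $\eta=0$ equals $\mathbb E[1_{\mathcal E}\cdot S]$.*

**Proof:** The perturbation multiplies the probability of each halting execution by
$$L_\eta=\prod_i(1+\eta b_i)^{N_i}(1+\eta b'_i)^{N'_i}.$$
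Let $f_\eta=(L_\eta-1)/\eta$. Then $f_\eta\to S$ pointwise, and $f_\eta\ge-\tau$ because $L_\eta\ge(1-\eta)^\tau\ge1-\eta\tau$. We have $\mathbb E[f_\eta]=0$, since the emulator halts with probability $1$ on the perturbed input. We also have $\mathbb E[S]=0$, since $S$ is a martingale with bounded increments, stopped at an integrable time.

Thus, the non-negative variables $f_\eta+\tau$ converge pointwise to $S+\tau$, and all of these have the same finite mean. By Scheffé's lemma, $\mathbb E|f_\eta-S|\to0$. The claim follows, because the difference quotient of $\Pr_\eta[\mathcal E]$ equals $\mathbb E[1_{\mathcal E}f_\eta]$. ■

Let $\bar N$ be obtained from $N$ by subtracting the average entry from each entry. Define
$$w_\sigma(y)=\mathbb E[\bar N\mid Y_1=y]\in\mathbb R^n.$$
This vector describes how the probability of the output $y$ responds to changes in $p$.

**Proposition 15** (constraints on an emulator): *Suppose that Condition 1 of Theorem 3 holds, and let $W=w_\sigma(Y)$ for $Y$ uniform in $[m]$. Then $\mathbb E[W]=0$, and the following hold.*

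1. *Under the $(b,0)$-perturbation, $\Delta(R_\sigma,U_m)/\eta\to\frac12\mathbb E|\langle b,W\rangle|$ as $\eta\to0$.*
2. *For every $z\in\mathbb R^n$, it holds that $\mathbb E[\langle z,W\rangle^2]\le\|z\|_2^2\cdot\mathbb E[\tau]/(tn)$.*
3. *The sum $Z$ of $t$ independent copies of $W$ satisfies $\mathbb E\|Z\|_\infty\le\mathbb E[\tau]/n$.*

**Proof:** At $\eta=0$, the output $\mathbf Y=(Y_1,\dots,Y_t)$ is uniform over $[m]^t$. By Lemma 14, under the $(b,0)$-perturbation, the derivative of $R_\sigma(y)$ is $\langle b,w_\sigma(y)\rangle/m$. This gives Item 1. Summing over $y$ shows that $\mathbb E[W]$ is orthogonal to all directions. Since its entries sum to zero, it vanishes.

The outputs are independent, so the derivative of $\Pr_\eta[\mathbf Y=\mathbf y]=\prod_\ell R_\sigma(y_\ell)$ is $m^{-t}\sum_\ell\langle b,w_\sigma(y_\ell)\rangle$. By Lemma 14, it also equals $m^{-t}\,\mathbb E[\langle b,\bar N\rangle\mid\mathbf Y=\mathbf y]$. As this holds for every direction $b$, we get
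$$Z:=\sum_{\ell\in[t]}w_\sigma(Y_\ell)=\mathbb E[\bar N\mid\mathbf Y].\tag{4}$$
For a direction $b$, the variable $\langle b,N\rangle$ is a stopped martingale whose steps have conditional variance at most $\|b\|_2^2/n$. Using Eq. (4) and Jensen's inequality,
$$t\cdot\mathbb E[\langle b,W\rangle^2]=\mathbb E[\langle b,Z\rangle^2]\le\mathbb E[\langle b,N\rangle^2]\le\|b\|_2^2\cdot\mathbb E[\tau]/n.$$
Item 2 follows by projecting $z$ on the zero-sum hyperplane and scaling.

Now consider the $(b,b)$-perturbation. It has $p=q$, so the distribution of $\mathbf Y$ does not depend on $\eta$. By Lemma 14, the vector $\mathbb E[N+N'\mid\mathbf Y]$ is orthogonal to all directions. Its entries are therefore equal; that is,
$$\mathbb E[N_i+N'_i\mid\mathbf Y]=\mathbb E[\tau\mid\mathbf Y]/n\qquad\text{for every }i.$$
Hence, all the numbers $\mathbb E[N_i\mid\mathbf Y]$, and so also their average, lie in $[0,\mathbb E[\tau\mid\mathbf Y]/n]$. By Eq. (4), $\|Z\|_\infty\le\mathbb E[\tau\mid\mathbf Y]/n$, and Item 3 follows. ■

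These constraints conflict unless $W$ is small. For example, if $W$ is a random signed standard basis vector, then Item 3 is essentially a bound on the largest imbalance when $t$ signed balls are thrown into $n$ bins. This imbalance is not $O(t/n)$ when $t=o(n\log n)$. The next lemma, proved in the Appendix, extends this fact to arbitrary $W$.

**Lemma 16** (some coordinate is large): *For all $a>0$ and $K\ge1$ there is $\kappa>0$ such that the following holds for all sufficiently large $n$. Let $W\in\mathbb R^n$ be a finitely supported random vector such that $\mathbb E[W]=0$, $\mathbb E\|W\|_2\ge a$, and $\mathbb E[\langle z,W\rangle^2]\le K\|z\|_2^2/n$ for all $z$. If $\kappa n\ln n\le T\le2\kappa n\ln n$, then the sum $Z$ of $T$ independent copies of $W$ satisfies $\mathbb E\|Z\|_\infty>KT/n$.*

**Proof of Theorem 3:** Take $\kappa$ from Lemma 16, with $a=c/5$ and $K=4C$. Suppose that the emulator draws at most $Ct$ samples in expectation on input $p=q=U_n$. Then $\mathbb E[\tau\mid\sigma]<\infty$ for every record, and so Proposition 15 applies to every $\sigma$. We denote the corresponding random vector by $W_\sigma$.

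We first find a record for which $W_\sigma$ is not small. Group the coordinates into $\lfloor n/2\rfloor$ pairs. Let $b$ be a direction that equals $(1,-1)$ or $(-1,1)$ on each pair, and is zero on the unpaired coordinate, if there is one. The $(b,0)$-perturbation has $\Delta(p,q)\ge\eta/3$. Let $G_\eta$ be the set of records for which $\Delta(R_\sigma,U_m)\ge c\eta/3$ under this perturbation. By Condition 2, the set $G_\eta$ has probability at least $2/3$ under the perturbed input.

The probability of each record is continuous in $\eta$, so the distribution of $\sigma$ converges in total variation as $\eta\to0$. Fix a sequence $\eta_\ell\to0$. By the reverse Fatou lemma, under the *unperturbed* input, with probability at least $2/3$ the record belongs to $G_{\eta_\ell}$ for infinitely many $\ell$. By Item 1 of Proposition 15, each such record satisfies
$$\mathbb E|\langle b,W_\sigma\rangle|\ge2c/3.\tag{5}$$

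Now choose the signs of the pairs in $b$ uniformly and independently. By averaging, with probability at least $1/3$, the record satisfies Eq. (5) for at least half of the choices of $b$. Every fixed vector $w$ satisfies $\mathbb E_b|\langle b,w\rangle|\le(\mathbb E_b\langle b,w\rangle^2)^{1/2}\le\sqrt2\|w\|_2$. So these records satisfy
$$\mathbb E\|W_\sigma\|_2\ge c/(3\sqrt2)\ge a.$$
By Markov's inequality, $\mathbb E[\tau\mid\sigma]>Kt$ with probability at most $1/4$. Hence, some record satisfies both $\mathbb E\|W_\sigma\|_2\ge a$ and $\mathbb E[\tau\mid\sigma]\le Kt$.

By Proposition 15, this $W_\sigma$ meets the hypotheses of Lemma 16. Let $T$ be the least multiple of $t$ that is at least $\kappa n\ln n$, so that $T\le2\kappa n\ln n$. Split a sum of $T$ independent copies of $W_\sigma$ into $T/t$ groups. By Item 3 of Proposition 15 and the triangle inequality, the expected $\ell_\infty$-norm of the sum is at most $(T/t)\cdot Kt/n=KT/n$. This contradicts Lemma 16. ■

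**Open Problems.** The proof of Theorem 3 uses the exactness of the emulation, whereas a tester can afford a small statistical error.

**Open Problem 17** (approximate emulation): *Does the additive term drop to $O(n)$ if the output only has to be $0.01$-close to a mixture of i.i.d. sequences that satisfy the guarantees of Theorem 1?*

A positive answer would remove the factor $\log^{1/3}n$ in Section 3.4. Next, the filter of [12] acts on each sample separately, and so it preserves differential privacy [4]. In our set-up phase, a single sample may affect many outputs.

**Open Problem 18** (stable emulation): *Can Theorems 1 and 2 be achieved by emulators that preserve differential privacy up to a constant factor?*

## Appendix

**Proof of Lemma 16:** For many coordinates $i$, we tilt the distribution of $W$ so that $Z_i$ becomes large. We then show that a random such tilt cannot be detected from $T$ copies. All implied constants depend only on $a$ and $K$.

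*Truncation.* The hypothesis gives $\mathbb E[W_i^2]\le K/n$ and $\mathbb E\|W\|_2^2\le K$. Let $B=2K/a$. Set $V=W$ if $\|W\|_2\le B$, and $V=0$ otherwise. Then $\mathbb E\|V\|_2\ge a-K/B=a/2$, and so $\sum_i\mathbb E[V_i^2]\ge a^2/4$. Hence, the set
$$I=\{i:\mathbb E[V_i^2]\ge a^2/8n\}$$
has size at least $a^2n/8K$. Negating a coordinate affects neither the hypotheses nor the conclusion. So we may assume that $\mathbb E[\max(V_i,0)^2]\ge a^2/16n$ for every $i\in I$.

*The tilts.* Let $\theta=64K/a^2$ and $\kappa=1/(8\theta^2K)$. Define the following functions of $W$:
$$g_i=\max(\theta V_i,-1/2),\qquad h_i=g_i-\mathbb E[g_i].$$
Since $|g_i|\le\theta|V_i|$, we have $|\mathbb E[g_i]|\le\theta\sqrt{K/n}\le1/2$ for large $n$. Thus, $1+h_i$ has mean $1$ and lies in $[0,2+\theta B]$. Let $\mathcal P$ be the distribution of $T$ independent copies of $W$. Let $\mathcal P_i$ be obtained from it by reweighting each copy with the density $1+h_i$.

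Fix $i\in I$. Recall that $\mathbb E[W_i]=0$, that $g_i=0$ whenever $V\ne W$, and that $V_ig_i\ge0$. So the tilted mean of $W_i$ is
$$\mathbb E[W_i(1+h_i)]=\mathbb E[V_ig_i]\ge\theta\cdot\mathbb E[\max(V_i,0)^2]\ge4K/n.$$
Its tilted second moment is at most $(2+\theta B)K/n$. By Chebyshev's inequality,
$$\mathcal P_i\big[Z_i<3KT/n\big]\le\frac{(2+\theta B)n}{KT}=O(1/\log n).\tag{6}$$

*The tilts are nearly uncorrelated.* Let $\gamma_{ij}=\mathbb E[h_ih_j]$, so $|\gamma_{ij}|\le\theta^2K/n$. We claim that
$$\sum_{i,j\in[n]}|\gamma_{ij}|=O(\sqrt n).\tag{7}$$
Write $g=\theta V+r$. If $r_i\ne0$, then $\theta|V_i|>1/2$, and so $0\le r_i\le\theta|V_i|\le2\theta^2V_i^2$. Hence, we always have $\|r\|_1\le2\theta^2B^2$ and $\|V\|_1\le B\sqrt n$. The matrix $(\gamma_{ij})$ equals
$$\theta^2\,\mathrm{Cov}(V,V)+\theta\,\mathrm{Cov}(V,r)+\theta\,\mathrm{Cov}(r,V)+\mathrm{Cov}(r,r).$$
Since $\mathrm{Var}[\langle z,V\rangle]\le\mathbb E[\langle z,W\rangle^2]$, the eigenvalues of $\mathrm{Cov}(V,V)$ lie in $[0,K/n]$. Its Frobenius norm is thus at most $K/\sqrt n$, and the absolute values of its entries sum to at most $K\sqrt n$. For random vectors $X,X'$ whose $\ell_1$-norms are bounded by $\alpha$ and $\alpha'$, the absolute values of the entries of $\mathrm{Cov}(X,X')$ sum to at most $2\alpha\alpha'$. This bounds the other three terms by $O(\sqrt n)$, and Eq. (7) follows.

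*A random tilt is undetectable.* Let $\bar{\mathcal P}$ be the average of $\mathcal P_i$ over $i\in I$, and let $L$ be its density with respect to $\mathcal P$. By the choice of $\kappa$, we have $T|\gamma_{ij}|\le(\ln n)/4$. Using $e^x-1\le xe^x$ and Eq. (7),
$$\mathbb E_{\mathcal P}[(L-1)^2]=\frac1{|I|^2}\sum_{i,j\in I}\big((1+\gamma_{ij})^T-1\big)\le\frac{Tn^{1/4}}{|I|^2}\sum_{i,j}|\gamma_{ij}|=O\!\left(\frac{\log n}{n^{1/4}}\right).$$
Hence, $\Delta(\bar{\mathcal P},\mathcal P)=o(1)$. By Eq. (6), the event $\|Z\|_\infty\ge3KT/n$ has probability $1-o(1)$ under $\bar{\mathcal P}$, and therefore also under $\mathcal P$. It follows that $\mathbb E\|Z\|_\infty>KT/n$ for all sufficiently large $n$. ■
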